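# On Domination in Doubling Metrics Below log* n Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuhn, Moscibroda, and Wattenhofer showed that if the nodes of a network lie in a doubling metric and know the distances to their neighbors, a constant approximation of minimum dominating set can be computed deterministically in $O(\log^* n)$ rounds. We study what deterministic algorithms achieve in the same model with only $T\ge1$ rounds. Let $t=\max\{2,\lceil \log^* n/T\rceil\}$. On unit disk graphs, we show that the best approximation ratio is $\Theta(t^2)$; the previous lower bound was $\Omega(t)$. For the class of metrics of doubling dimension at most $\rho$, where $\rho\ge 1$ is a constant, we prove a lower bound of $\Omega(t^{\lfloor\rho\rfloor})$ and an upper bound of $O(t^{\lfloor\rho\rfloor}\log^{\rho-\lfloor\rho\rfloor}t)$. Hence, the exponent of the trade-off is an integer even if the dimension is not. The upper bound rests on the structure theory of approximate groups.

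**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** approximate groups, dominating sets, doubling dimension, locality, lower bounds, network decomposition, unit disk graphs

## 1. INTRODUCTION

A wireless node which can measure distances has a simple way of saving time. One hop of length 1 spans $t$ hops of length $1/t$, so an algorithm which uses only such short links can be simulated $t$ times faster. Kuhn, Moscibroda, and Wattenhofer [13] used this observation to cluster a network in a doubling metric in $O(\log^* n)$ rounds. For unit disk graphs, they also showed that a constant approximation of *fractional* dominating set takes a single round.

Their clustering algorithm thins out the network scale by scale. If it is stopped after $T$ rounds, it has reached a scale of about $1/t$, where $t\approx\log^*n/T$. In dimension $\rho$, this leaves $O(t^\rho)$ nodes per unit ball, and these nodes form an $O(t^\rho)$-approximation of minimum dominating set. The known lower bound, due to Lenzen and Wattenhofer [14], is $\Omega(t)$ in every dimension.

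In this paper, we determine the exponent. In the plane, and in every other normed space of fixed dimension, no deterministic algorithm is asymptotically better than stopping early. If $\rho$ is not an integer, stopping early is not the best strategy, and the right exponent is $\lfloor\rho\rfloor$.

### 1.1 Model

We use the *unit ball graph* (UBG) model of [13]. The $n$ nodes are distinct points of a metric space with distance $d$, and two nodes are adjacent if their distance is at most 1. The Euclidean plane gives *unit disk graphs*. We write $G_r$ for the graph of all pairs of nodes at distance at most $r$, and $B(x,r)$ for the closed ball of radius $r$ around $x$.

Nodes have distinct IDs from a range polynomial in $n$. Initially, a node knows $n$, its own ID, and the IDs of and distances to its neighbors. It has no coordinates. Communication is synchronous, and neither message size nor local computation is bounded. The output of a node after $T$ rounds is thus a function of the initial states of the nodes within $T$ hops. All algorithms are deterministic.

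We call a metric space a *$(C,\rho)$-space*, where $C\ge1$, if for all $0<r\le R$, every ball of radius $R$ contains at most $C(R/r)^\rho$ points with pairwise distances greater than $r$. This property is preserved by scaling and by taking subsets. There are two main examples.

- A space has *doubling dimension* at most $\rho$ if $2^\rho$ balls of radius $r/2$ always suffice to cover a ball of radius $r$. Halving $\lceil\log_2(2R/r)\rceil$ times shows that it is a $(4^\rho,\rho)$-space.
- By comparing volumes, a $k$-dimensional normed space is a $(3^k,k)$-space.

Conversely, a $(C,\rho)$-space has doubling dimension at most $\rho+\log_2C$. We treat $C$, $\rho$, and the norm as constants known to the algorithm. Throughout the paper, $T\geq 1$ and
$$t=\max\{2,\lceil\log^*n/T\rceil\}.$$

### 1.2 Results

In Section 3, we prove that in every $k$-dimensional normed space, a $T$-round algorithm for minimum dominating set has approximation ratio $\Omega(t^k)$. Since $\mathbb R^k$ with the maximum norm has doubling dimension $k$, this gives $\Omega(t^{\lfloor\rho\rfloor})$ for the class of metrics of doubling dimension at most $\rho$.

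In Section 5, we give a $T$-round algorithm with ratio
$$O\big(t^{\lfloor\rho\rfloor}\log^{\rho-\lfloor\rho\rfloor}t\big)$$
for all $(C,\rho)$-spaces with $\rho\ge1$. For normed spaces and for integer $\rho$, the two bounds agree up to a constant factor. In particular, the best ratio on unit disk graphs is $\Theta((\log^*n)^2)$ for every constant number of rounds. For non-integer $\rho$, the bounds differ by less than one factor of $\log t$.

The same bounds hold for network decompositions. As in [13], a *$(D,\chi)$-decomposition* is a partition into connected clusters of diameter at most $D$ whose cluster graph has chromatic number at most $\chi$. For constant $D\ge2$, the two bounds apply to the best $\chi$ achievable in $T$ rounds. Here, the algorithm has to output the partition, but not a coloring of the clusters.

The reason for the integer exponent is the following. Nearby nodes are hard to tell apart only if their neighborhoods look alike, and neighborhoods which look alike define local symmetries of the metric. In Section 4, we show that these symmetries have at most $\lfloor\rho\rfloor$ independent directions. The algorithm pays a factor of about $t$ for each direction.

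## 2. RELATED WORK

Schneider and Wattenhofer [17] showed that a maximal independent set (MIS), and hence a constant approximation of minimum dominating set, can be found on growth-bounded graphs in $O(\log^*n)$ rounds without distances. Lenzen and Wattenhofer [14] proved that on unit disk graphs, the product of the running time and the ratio of a deterministic algorithm is $\Omega(\log^*n)$. Their proof builds on Linial's bound for the ring [15]. To our knowledge, this was the best lower bound on the trade-off when distances are known.

Ramsey's theorem was brought to local algorithms by Naor and Stockmeyer [16]. It has been used for constant lower bounds on domination in planar graphs and in powers of paths [1, 6, 11]. Applied to all IDs in the view of a node, it does not give a ratio beyond $O(\log^*n)$. We instead assemble IDs from one label per coordinate. Grunau, Rozhoň, and Brandt [10] used this idea to prove a complexity gap on oriented grids.

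Our algorithm uses the simulation of short links from [13], the coloring algorithm of [15], and the ruling sets of Awerbuch et al. [2]. Shortcuts which accelerate symmetry breaking along a path also appear in the constructions of Balliu et al. [3]. We have to find suitable paths in an arbitrary input.

For this, we use the work of Breuillard, Green, and Tao [4], which builds on Hrushovski's Lie models [12]. Studying the isometry group of a limit space goes back to Gromov [9], and Zamora [20] has combined this method with [4] for almost homogeneous spaces. Integer bounds on the rank of a progression are familiar from the Freiman–Bilu theorem [8] and its nilpotent version [19].

## 3. DENSE GRIDS

Fix a norm on $\mathbb R^k$, where $k\ge1$, and a basis $e_1,\dots,e_k$ of unit vectors. Choose an integer $a\ge1$ such that $\|\sum_jx_je_j\|\ge\max_j|x_j|/a$ for all $x$. For an integer $m\ge1$, we identify a coordinate vector $x$ with the point $\frac1m\sum_jx_je_j$. One hop then changes each coordinate by at most $am$.

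Let $w=am(T+1)$. The *dense grid* has a node at each $x\in\{1,\dots,8w\}^k$. The remaining $n-(8w)^k$ nodes lie on the open segment between $(0,1,\dots,1)$ and $(1,1,\dots,1)$, where they form a clique. The graph is connected.

A node is *inner* if all its coordinates lie in $\{w+1,\dots,7w\}$. After $T$ rounds, an inner node $x$ has only heard of nodes in $x+[-w,w]^k$. In this box, the graph coincides with the infinite grid. The views of the inner nodes therefore differ only in their IDs.

We use the following form of the Erdős–Rado bound [7]. There is an absolute constant $c_0$ such that if $q\le p$ and $\log^*N\ge c_0p$, every 2-coloring of the $q$-subsets of $\{1,\dots,N\}$ has a $p$-set all of whose $q$-subsets have the same color.

**Lemma 3.1.** *There is a constant $c>0$, depending only on the normed space, for which the following holds. Let $mT\le c\log^*n$. Suppose that a $T$-round algorithm on the dense grid always selects a set which has a member within $T$ hops of every node. Then for some assignment of the IDs $1,\dots,n$, it selects all inner nodes.*

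*Proof.* Let $N=\lfloor n^{1/k}\rfloor$, and fix an injection $\iota:\{1,\dots,N\}^k\to\{1,\dots,n\}$. Given increasing sequences $\alpha^j_1<\dots<\alpha^j_{8w}$ in $\{1,\dots,N\}$ for $j=1,\dots,k$, we give the grid node $x$ the ID
$$\iota(\alpha^1_{x_1},\dots,\alpha^k_{x_k}).$$
The other nodes receive the unused IDs. The decision of an inner node is then a function $f$ of $k$ sequences of length $2w+1$, and $f$ is the same for all inner nodes. On arguments which never occur, we define $f$ arbitrarily.

Let $q=k(2w+1)$ and $p=8kw$. We color a $q$-subset of $\{1,\dots,N\}$ by sorting it, cutting it into $k$ consecutive pieces of equal length, and applying $f$. We have $p\le16kac\log^*n$. Since $\log^*n\ge1/c$, for small enough $c$ we get $\log^*N\ge\frac12\log^*n\ge c_0p$. In particular, $n\ge(8w)^k$.

Take a homogeneous $p$-set and cut it into $k$ consecutive pieces $\alpha^1,\dots,\alpha^k$ of length $8w$. With the resulting IDs, all inner nodes make the same decision. All nodes within $T$ hops of $(4w,\dots,4w)$ are inner, and one of them is selected. Hence, all inner nodes are selected. $\square$

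**Theorem 3.2.** *Consider connected $n$-node UBGs with known distances in a fixed $k$-dimensional normed space. Every deterministic $T$-round algorithm for minimum dominating set has approximation ratio $\Omega(t^k)$. For constant $D$, every deterministic $T$-round algorithm which computes the clusters of a $(D,\chi)$-decomposition has $\chi=\Omega(t^k)$.*

*Proof.* Let $m=\lfloor c\log^*n/T\rfloor$. If $m=0$, then $t=O(1)$ and there is nothing to prove. Otherwise, $m=\Omega(t)$, and by Lemma 3.1, the algorithm can be forced to select $(6w)^k$ nodes.

A subcube with $\lceil m/k\rceil$ nodes per side is a clique. The graph is therefore covered by at most $(8wk/m)^k+1$ cliques, and one node from each of them gives a dominating set. The ratio is thus $\Omega(m^k)$.

Given a decomposition, $D$ further rounds suffice to select the node of smallest ID in each cluster. We apply Lemma 3.1 with $T+D$ in place of $T$, choosing $m$ accordingly. All inner nodes are selected, so they lie in different clusters. The cluster graph then contains a clique of size $\lceil m/k\rceil^k=\Omega(t^k)$. $\square$

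## 4. LOCAL SYMMETRIES

The dense grid is hard because it has many translations which preserve the order of the IDs. In this section, we bound how many essentially different symmetries of this kind a $(C,\rho)$-space can have. Let $Z$ be a finite $(C,\rho)$-space with a linear order, and let $k=\lfloor\rho\rfloor$.

### 4.1 Matches

An *$R$-match* from $x$ to $y$ is a bijection $B(x,R)\to B(y,R)$ which maps $x$ to $y$ and preserves distances and order. We write $x\sim_Ry$ if one exists. Two facts are immediate.

- **(M1)** There is at most one $R$-match from $x$ to $y$, because there is at most one order-preserving bijection between two finite ordered sets.
- **(M2)** If $f$ is an $R$-match from $x$ to $y$ and $d(x,z)\le e\le R$, then $f$ restricts to an $(R-e)$-match from $z$ to $f(z)$.

Fix $v\in Z$, a scale $\delta>0$, an integer $M\ge2$, and a radius $R\ge5M\delta$. Let $A$ consist of all $R$-matches from $v$ to points of $B(v,\delta)$, together with their inverses. By (M2), every element of $A$ restricts to an $(R-\delta)$-match from $v$ to a point of $B(v,\delta)$. By induction and (M2), a composition $g$ of $j\le2M$ elements of $A$ restricts to an $(R-j\delta)$-match from $v$ to a point $gv\in B(v,j\delta)$.

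We identify two such compositions if they map $v$ to the same point. By (M1), they then agree on all of $B(v,3M\delta)$. Let $A^j$ be the set of compositions of $j$ elements. Since $A$ contains the identity, these sets are nested.

Elements $g,h\in A^M$ have a well-defined product $gh\in A^{2M}$. If we keep only the products which lie in $A^M$, then $A^M$ is a cancellative *local group* in the sense of [4]. That is, it has an identity, inverses, and a partial product which is associative and cancellative where defined. These laws hold because the product is composition of injective maps.

The *displacement* of $g$ is $\|g\|=d(v,gv)/\delta$. For $g,h\in A^M$, we have $\|g^{-1}h\|=d(gv,hv)/\delta$.

Longer products are matches of smaller radius, and there might be many more of those. We therefore call $(v,R,\delta)$ *$M$-stable* if $R\ge5M\delta$ and
$$\big|\{x\in B(v,\delta):x\sim_{R-2M\delta}v\}\big|\ \le\ 2\,\big|\{x\in B(v,\delta):x\sim_Rv\}\big|. \tag{1}$$

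**Lemma 4.1.** *Let $(v,R,\delta)$ be $M$-stable.*

*(a) For $r\ge1$, at most $2Cr^\rho|A|$ elements of $A^M$ have displacement at most $r$.*

*(b) No element other than the identity has all its positive powers in $A^M$.*

*Proof.* (a) Among these elements, choose a maximal family for which the points $gv$ have pairwise distances greater than $\delta$. It has at most $Cr^\rho$ members. Every element $h$ in question satisfies $\|g^{-1}h\|\le1$ for some member $g$. For fixed $g$, the point $g^{-1}hv$ determines $h$ and belongs to the set on the left of (1). That set has at most $2|A|$ points.

(b) If $g$ is not the identity, then $gv\ne v$, say $gv>v$. If all positive powers of $g$ were in $A^M$, order preservation would give $v<gv<g^2v<\cdots$. This is impossible in a finite space. $\square$

### 4.2 Approximate Groups

We now state the results from group theory which we need. Fix a non-principal ultrafilter on the integers $M\ge2$. "Almost all $M$" and limits refer to this ultrafilter. A set is *internal* if it is an ultraproduct of finite sets. We use *saturation*: countably many internal sets have a common element if every finite subfamily has one.

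A *$\kappa$-approximate group* is a finite subset $\Lambda$ of a local group with $\mathrm{id}\in\Lambda=\Lambda^{-1}$, such that $\Lambda^{200}$ is defined and $\Lambda^2\subseteq E\Lambda$ for a symmetric set $E\subseteq\Lambda^3$ of size at most $\kappa$. An *ultra approximate group* $\Lambda$ is an ultraproduct of $\kappa$-approximate groups $\Lambda_M$ with $\kappa$ fixed.

A homomorphism $\psi$ from $\Lambda^8$ to a Lie group $L$ is a *good model* [4, Definition 3.5] if there is an open neighborhood $U_0$ of the identity such that

1. $\psi^{-1}(U_0)\subseteq\Lambda$ and $U_0\subseteq\psi(\Lambda)$;
2. $\psi(\Lambda)$ has compact closure;
3. whenever $F\subseteq U\subseteq U_0$ with $F$ compact and $U$ open, some internal set lies between $\psi^{-1}(F)$ and $\psi^{-1}(U)$.

Finally, the *progression* $P(u_1,\dots,u_r;N_1,\dots,N_r)$ is the set of all products of the elements $u_i^{\pm1}$, in any order, in which $u_i^{\pm1}$ occurs at most $N_i$ times for each $i$. All these products are required to be defined.

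**Theorem 4.2** (Breuillard, Green, Tao [4, Proposition 9.6 and Theorem 9.3]). *Let $\Lambda$ be an ultra approximate group which has a good model in a connected Lie group $L$.*

*(a) $L$ is nilpotent.*

*(b) Suppose that almost all $\Lambda_M$ contain no non-trivial subgroup. Then there is a constant $C_0\ge1$ such that for almost all $M$, the set $\Lambda_M^4$ contains a progression $P=P(u_1,\dots,u_r;N_1,\dots,N_r)$ with $r\le\dim L$,*
$$|\Lambda_M|\le C_0|P|,\qquad |P|\le C_0\prod_i(2\lfloor N_i\rfloor+1),$$
*and such that the products $u_1^{n_1}\cdots u_r^{n_r}$ with $|n_i|\le N_i/C_0$ are distinct.*

The last two properties are part of the normal form of [4, Definition 2.6].

We also use three classical facts [5, 18].

- By the Gleason–Yamabe theorem, every locally compact Hausdorff group has an open subgroup $\mathcal G'$ with a compact normal subgroup $\mathcal N$ such that $\mathcal G'/\mathcal N$ is a connected Lie group.
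- A connected nilpotent Lie group has a compact central subgroup whose quotient is simply connected.
- The exponential map of a simply connected nilpotent Lie group is a diffeomorphism which carries Lebesgue measure to Haar measure.

### 4.3 Slow Symmetries

Informally, a symmetry is slow if it can be repeated $s$ times without leaving the neighborhood of $v$. Considering only displacements of at most $1/s$ would give a fraction of about $s^{-\rho}$ of slow symmetries. The next lemma gives $s^{-\lfloor\rho\rfloor}$.

**Lemma 4.3.** *For all $C$ and $\rho$, there is an integer $M\ge2$ with the following property. If $(v,R,\delta)$ is $M$-stable in a finite ordered $(C,\rho)$-space and $s\ge1$ is an integer, then there is a set $Q$ with $\mathrm{id}\in Q=Q^{-1}$ such that*
$$Q^i\subseteq A^{M-1}\quad(i=1,\dots,2s)\qquad\text{and}\qquad|A|\le Ms^k|Q|.$$

*Proof.* Suppose that for every $M$, there is a counterexample, with set $A_M$ and integer $s_M$. Let $\mathbf A$ be the ultraproduct of the sets $A_M$, and let $\Gamma=\bigcup_{j\in\mathbb N}\mathbf A^j$. Products of any fixed length are defined for almost all $M$, so $\Gamma$ is a group. For $g\in\Gamma$, let $\|g\|$ be the limit of the displacements. Then $\|g^{-1}h\|$ is a left-invariant pseudometric on $\Gamma$. We will construct a good model of dimension at most $\rho$ and apply Theorem 4.2.

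*Step 1: The limit space.* We first show that every bounded subset of $\Gamma$ lies in some $\mathbf A^j$. Let $g_1,\dots,g_p$ have displacement at most $r$, and suppose that the sets $g_i\mathbf A$ are disjoint. For almost all $M$, they give $p|A_M|$ elements of displacement at most $r+2$. By Lemma 4.1(a), $p\le2C(r+2)^\rho$. If the family is maximal, every $g$ with $\|g\|\le r$ lies in one of the sets $g_i\mathbf A^2$, which proves the claim.

Let $X$ be the metric space obtained from $\Gamma$ by identifying elements at distance 0, and let $o$ be the class of the identity. The packing bound passes to the limit, so $X$ is a $(C,\rho)$-space.

The space $X$ is also complete. Let $g_1,g_2,\dots$ satisfy $\|g_i^{-1}g_{i'}\|<1/i$ for all $i'\ge i$. This sequence lies in some $\mathbf A^j$. Saturation, applied to the ultraproducts of the sets $\{g\in A_M^j:\|g_i^{-1}g\|<1/i\}$, gives a limit.

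Hence, closed balls of $X$ are compact. By the Arzelà–Ascoli theorem, the isometry group of $X$, with the topology of pointwise convergence, is locally compact, and the sets $\{\varphi:d(o,\varphi o)\le r\}$ are compact. Left multiplication defines a homomorphism $\pi$ from $\Gamma$ to this group. Let $\mathcal G=\pi(\Gamma)$.

*Step 2: Internal sets.* An isometry $\varphi$ has a neighborhood basis consisting of the sets
$$U(\varphi,Y,\varepsilon)=\{\varphi':d(\varphi'y,\varphi y)<\varepsilon\text{ for all }y\in Y\},$$
where $Y\subseteq X$ is finite and contains $o$. The preimage of such a set under $\pi$ is bounded, so it lies in some $\mathbf A^j$. Choose representatives $h_y,h'_y\in\Gamma$ of $y$ and $\varphi y$. Let $I(\varphi,Y,\varepsilon)$ be the ultraproduct of the sets
$$\{g\in A_M^j:\|(h'_y)^{-1}gh_y\|<\varepsilon\text{ for all }y\in Y\}.$$
Then
$$\pi^{-1}U(\varphi,Y,\varepsilon)\subseteq I(\varphi,Y,\varepsilon)\subseteq\pi^{-1}U(\varphi,Y,2\varepsilon).$$

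This has two consequences. First, $\mathcal G$ is closed, and thus locally compact. Indeed, let $\varphi$ be in its closure, and let $Y_1\subseteq Y_2\subseteq\cdots$ have a dense union in $X$. By saturation, the sets $I(\varphi,Y_i,1/i)$ have a common element $g$, and $\pi(g)=\varphi$.

Second, if $F\subseteq U\subseteq\mathcal G$ with $F$ compact and $U$ open, then some internal set lies between $\pi^{-1}(F)$ and $\pi^{-1}(U)$. To see this, cover $F$ by finitely many sets $U(\varphi,Y,\varepsilon)$ for which $U(\varphi,Y,2\varepsilon)\cap\mathcal G\subseteq U$, and take the union of the corresponding sets $I(\varphi,Y,\varepsilon)$.

*Step 3: A good model.* Let $\mathcal G'$ be any open subgroup of $\mathcal G$, and let $\mathcal N$ be any compact normal subgroup of $\mathcal G'$, such that $L=\mathcal G'/\mathcal N$ is a connected Lie group. Such a pair exists by the Gleason–Yamabe theorem. Let $\psi:\pi^{-1}(\mathcal G')\to L$ be the induced homomorphism. It is onto. Compact and open subsets of $L$ have compact and open preimages in $\mathcal G$, respectively. The second consequence of Step 2 therefore also holds for $\psi$.

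Choose a symmetric open neighborhood $U_0$ of the identity of $L$ and an open set $U_1\supseteq\overline{U_0}$, both with compact closure. Take an internal set between $\psi^{-1}(\overline{U_0})$ and $\psi^{-1}(U_1)$, and let $\Lambda$ be its intersection with its inverse. Then $\Lambda\subseteq\mathbf A^{j_0}$ for some $j_0\ge1$, and conditions 1–3 of a good model hold.

Every bounded set $E\subseteq\Gamma$ is covered by finitely many translates $g\Lambda$ with $g\in E$. Indeed, let $O$ be the preimage of $U_0$ in $\mathcal G'$. The open sets $\pi(g)O$ with $g\in E$ cover the compact closure of $\pi(E)$, and $\pi^{-1}(O)\subseteq\Lambda$. Taking $E=\Lambda^2$ shows that $\Lambda$ is an ultra approximate group. Taking $E=\mathbf A$ gives a constant $C'$ with
$$|A_M|\le C'|\Lambda_M|\quad\text{for almost all }M. \tag{2}$$

By Theorem 4.2(a), $L$ is nilpotent. It thus has a compact central subgroup with a simply connected quotient. We replace $\mathcal N$ by the preimage of this subgroup and repeat the construction of $\psi$ and $\Lambda$. From now on, $L$ is simply connected and nilpotent.

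*Step 4: The dimension.* Let $\mu$ be Haar measure on $L$, and let $\mathcal B$ be a closed ball around 0 in the Lie algebra with $\exp\mathcal B\subseteq U_0$. For every integer $m\ge1$,
$$\mu(\exp(m\mathcal B))=m^{\dim L}\mu(\exp\mathcal B).$$

Every element of $\exp(m\mathcal B)$ has the form $\psi(g^m)$ with $g\in\Lambda$, and $\|g^m\|\le j_0m$. A maximal family of such powers $g^m$ with pairwise distances greater than 1 has at most $C(j_0m)^\rho$ members. Therefore, $\exp(m\mathcal B)$ is covered by that many left translates of the image in $L$ of $\{\varphi\in\mathcal G':d(o,\varphi o)\le1\}$. This image is compact, because the open subgroup $\mathcal G'$ is closed, and it does not depend on $m$.

Hence, $m^{\dim L}=O(m^\rho)$. Since $\dim L$ is an integer, $\dim L\le k$.

*Step 5: The set $Q$.* By Lemma 4.1(b), Theorem 4.2(b) applies. For almost all $M$, we obtain a progression $P\subseteq A_M^{4j_0}$ of rank $r\le k$. Let $\sigma=2C_0s_M$ and
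$$Q=P(u_1,\dots,u_r;N_1/\sigma,\dots,N_r/\sigma).$$
Then $\mathrm{id}\in Q=Q^{-1}$, and $Q^i\subseteq P$ for all $i\le2s_M$. Because the ordered products are distinct, $|Q|\ge\prod_i(2\lfloor N_i/\sigma\rfloor+1)$. Using $2\lfloor N_i\rfloor+1\le3\sigma(2\lfloor N_i/\sigma\rfloor+1)$ and (2), we get
$$|A_M|\le C'C_0|P|\le C'C_0^2(6C_0)^k\,s_M^k\,|Q|.$$
The constants $j_0$, $C'$, and $C_0$ do not depend on $M$. For almost all $M$, the set $Q$ thus has all required properties, a contradiction. $\square$

## 5. DOMINATING SETS AND DECOMPOSITIONS

Let the nodes lie in a $(C,\rho)$-space with $\rho\ge1$, and let $k=\lfloor\rho\rfloor$. We first construct a sparse set which comes within constant distance of every node (Section 5.1). We then show how to obtain a dominating set in $T$ rounds (Section 5.2).

### 5.1 Basic Algorithm

The algorithm starts with an MIS $Z$ of $G_{1/t}$, ordered by IDs. On $Z$, we replace $d$ by $d'=\lceil td\rceil/t$. This is again a metric. All distances in $Z$ exceed $1/t$, so $d\le d'\le2d$, and $(Z,d')$ is a $(C_1,\rho)$-space with $C_1=2^\rho C$. In this section, balls $B(x,r)$ and matches refer to $(Z,d')$.

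Let $M$ be the constant of Lemma 4.3 for $(C_1,\rho)$, and set
$$\lambda=\lceil\log_2(C_1(2t)^\rho)\rceil+1,\qquad\delta=\frac1{10M\lambda},\qquad s=\lceil t/\lambda\rceil.$$
Then $\lambda=\Theta(\log t)$ and $s=O(t/\lambda)$. Every ball $B(x,2)$ has fewer than $2^\lambda$ nodes.

The *type* of $x\in Z$ is the isomorphism class of $B(x,2)$ with its center, distances, and order. Two nodes have the same type exactly if there is a 2-match between them. Since the distances are multiples of $1/t$, there are only $2^{t^{O(1)}}$ types. We fix a numbering of them.

**Lemma 5.1.** *For every $x\in Z$, there is a radius $R\le1$ such that $(x,R,\delta)$ is $M$-stable.*

*Proof.* For $j=0,\dots,\lambda$, let $R_j=1-2M\delta j$. Then $R_j\ge4/5\ge5M\delta$. Let $a_j$ be the number of nodes $y\in B(x,\delta)$ with $y\sim_{R_j}x$. As $1\le a_j<2^\lambda$, there is a $j<\lambda$ with $a_{j+1}\le2a_j$. $\square$

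Because $R+\delta\le2$, the stable radii up to 1, the sets $A$, and their products are determined by the type of $x$. For each type, we fix one stable radius and one set $Q$ as in Lemma 4.3. A node can find them by exhaustive search. We define
$$W(x)=\{qx:q\in Q^2\}\subseteq B(x,M\delta).$$
If $f$ is a 2-match from $x$ to $y$, then $W(y)=f(W(x))$.

The algorithm uses two graphs on $Z$.

- The graph $H$ joins distinct nodes $x,y$ of the same type if $y\in W(x)$.
- The graph $F$ joins nodes $x,y$ of different types if $d'(x,y)\le\delta$.

Long paths in $H$ do not get far, so $H$ can be colored quickly from the IDs. The graph $F$ can be colored from the types, without the numerical values of the IDs.

**Lemma 5.2.** *The relation defining $H$ is symmetric. The endpoints of a path with at most $s$ edges in $H$ have $d'$-distance at most $M\delta$. If $I\subseteq B(x,\delta)$ is independent in $H$ and all its nodes have the type of $x$, then $|I|=O(s^k)$.*

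*Proof.* Let $A$ and $Q$ be the sets belonging to $x$. Suppose that $g\in A^M$ and that $gx$ has the type of $x$. By (M1), $g$ agrees on $B(x,3M\delta)$ with the 2-match from $x$ to $gx$. Therefore,
$$W(gx)=\{gqx:q\in Q^2\}. \tag{3}$$

If $y=qx$ with $q\in Q^2$ has the type of $x$, then (3) gives $x=qq^{-1}x\in W(y)$. This proves symmetry.

By (3) and induction, a path with $i\le s$ edges which starts at $x$ ends at a node $gx$ with $g\in Q^{2i}\subseteq A^{M-1}$. This node lies in $B(x,M\delta)$.

Finally, every $y\in I$ equals $g_yx$ for some $g_y\in A$. Suppose that $g_yq=g_zq'$ for $y,z\in I$ and $q,q'\in Q$. Then $z=g_yq(q')^{-1}x$, so $z\in W(y)$ by (3). Independence implies $z=y$. The sets $g_yQ\subseteq A^M$ are thus disjoint. By Lemmas 4.1(a) and 4.3,
$$|I|\cdot|Q|\le|A^M|\le2C_1M^\rho|A|\le2C_1M^{\rho+1}s^k|Q|.\qquad\square$$

All edges of $H\cup F$ have length at most $M\delta=1/(10\lambda)$, and all degrees are below $2^\lambda$. Linial's algorithm [15] turns a proper coloring with $N$ colors of a graph of degree at most $\Delta$ into one with $O(\Delta^2)$ colors in $O(\log^*N)$ rounds. Algorithm 1 applies it to both graphs and then computes a ruling set as in [2].

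**Algorithm 1** Sparse Domination

```
1: Z := MIS of G_{1/t}
2: compute the types, the sets W(x), and the graphs H and F
3: color H with O(4^λ) colors, starting from the IDs
4: color F with O(4^λ) colors, starting from the types
5: label each node of Z with its two colors, using O(λ) bits
6: S := Z
7: for each bit position i do
8:     remove from S all nodes whose bit i is 1 and which have
       a neighbor in H ∪ F that is in S and whose bit i is 0
9: every node chooses a nearest node of S as its leader
```

**Lemma 5.3.** *In the original metric, every node is at distance $O(1)$ from $S$, and every ball of radius 1 contains $O(t^k\lambda^{\rho-k})$ nodes of $S$.*

*Proof.* A node which is removed in some iteration has a neighbor in $H\cup F$ which survives that iteration. Hence, every node of $Z$ is joined to $S$ by a path of $O(\lambda)$ edges, each of length at most $1/(10\lambda)$. Every other node is within distance $1/t$ of $Z$.

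The labels form a proper coloring of $H\cup F$. Two adjacent nodes differ in some bit, and they cannot both survive the corresponding iteration. Thus, $S$ is independent in $H\cup F$.

Let $x\in S$. By independence in $F$, all nodes of $S\cap B(x,\delta)$ have the type of $x$. By Lemma 5.2, there are $O(s^k)$ of them. The nodes of $S$ in a ball of radius 1 are covered by $O(\delta^{-\rho})$ balls $B(x,\delta)$ with $x\in S$. Their number is therefore $O(\lambda^\rho s^k)=O(t^k\lambda^{\rho-k})$. $\square$

### 5.2 Implementation in $T$ Rounds

For the moment, we let the nodes communicate in $G_b$ for a large constant $b$, and we let them know the lengths of their edges in this graph. We use the shortcut argument of [13] in the following form. Suppose that in some auxiliary graph, each node knows its neighbors, and the endpoints of every path with at most $p$ edges are at distance at most $b$. Then the nodes within $h$ hops in that graph are within $\lceil h/p\rceil$ hops in $G_b$. Hence, $h$ rounds in the auxiliary graph can be simulated by $\lceil h/p\rceil$ rounds in $G_b$.

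**Lemma 5.4.** *There is an integer constant $b$ such that Algorithm 1 can be executed in at most $bT$ rounds in $G_b$.*

*Proof.* Let $b\ge4$. By [13, Theorem 5.6 and Section 1.2], an MIS of a UBG in a doubling metric can be computed deterministically in $O(\log^*n)$ rounds. Applied to the metric $td$, this implements line 1 in $O(\log^*n)$ rounds of $G_{1/t}$. With $p=t$, these take $O(1+\log^*n/t)=O(T)$ rounds in $G_b$.

Line 2 takes $O(1)$ rounds. Line 3 takes $O(\log^*n)$ rounds in $H$. By Lemma 5.2, a path with at most $s\lambda$ edges in $H$ has endpoints at distance at most $\lambda M\delta<1$. Since $s\lambda\ge t$, line 3 takes $O(T)$ rounds in $G_b$.

Line 4 takes $O(\log^*2^{t^{O(1)}})=O(\lambda)$ rounds in $F$, and the loop takes $O(\lambda)$ rounds in $H\cup F$. With $p=\lambda$, both take $O(1)$ rounds in $G_b$. By Lemma 5.3, line 9 takes one round if $b$ is large enough.

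The constants in these bounds do not grow with $b$. The total is therefore at most $bT$ for a sufficiently large constant $b$. $\square$

Rescaling the metric now gives the main upper bound.

**Theorem 5.5.** *Let $C\ge1$ and $\rho\ge1$ be constants, and let*
$$K=t^{\lfloor\rho\rfloor}\log^{\rho-\lfloor\rho\rfloor}t.$$
*On UBGs with known distances in $(C,\rho)$-spaces, there is a deterministic $T$-round algorithm which computes an $O(K)$-approximation of minimum dominating set and the clusters of a $(2,O(K))$-decomposition. In particular, this holds for metrics of doubling dimension at most $\rho$. On this class of metrics, every deterministic $T$-round algorithm has approximation ratio $\Omega(t^{\lfloor\rho\rfloor})$.*

*Proof.* We run Algorithm 1 on the metric $b^2d$, which also gives a $(C,\rho)$-space. The edges of its graph $G_b$ have true length at most $1/b$. Therefore, $bT$ hops in that graph are spanned by $T$ hops in the UBG. By Lemma 5.4, the algorithm can be simulated in $T$ rounds.

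Every node is within true distance $1/b$ of its leader, so $S$ is a dominating set. By Lemma 5.3 and the packing bound, every ball of true radius 3 contains $O(K)$ nodes of $S$. In particular, each node of a minimum dominating set dominates $O(K)$ nodes of $S$. This proves the approximation ratio.

The nodes with a common leader form a cluster of diameter at most 2. Leaders of adjacent clusters are at distance at most 3. The cluster graph thus has maximum degree $O(K)$, and hence chromatic number $O(K)$.

The lower bound is Theorem 3.2 for $\mathbb R^{\lfloor\rho\rfloor}$ with the maximum norm. $\square$

**Corollary 5.6.** *In every fixed $k$-dimensional normed space with known distances, the best ratio of a deterministic $T$-round algorithm for minimum dominating set is $\Theta(t^k)$. On unit disk graphs, it is $\Theta(t^2)$.*

*Proof.* Combine Theorem 3.2 with Theorem 5.5 for $(3^k,k)$-spaces. $\square$

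**Remark 1:** If $\rho$ is an integer, the set $Z$ of line 1 already has $O(t^\rho)$ nodes per unit ball, and Section 4 is not needed. For other $\rho$, our constants depend on $M$, for which the proof of Lemma 4.3 gives no explicit bound.

**Remark 2:** Although matches preserve distances exactly, the algorithm tolerates measurement errors. Suppose that both endpoints of each edge know a common estimate between $d$ and $\beta d$, for a constant $\beta$. Use the true distance for all other pairs, and let $d^*$ be the resulting shortest-path metric. Then $d\le d^*\le\beta d$, so $d^*$ gives a $(\beta^\rho C,\rho)$-space. A path of estimated length at most 1 stays among the neighbors of its first node. After one extra round, every node thus knows its $d^*$-distances up to 1. Running the algorithm on $d^*$ gives the same bounds up to constant factors.

## 6. CONCLUSIONS

We have determined the exponent with which deterministic algorithms trade time for the quality of a dominating set when distances are known. On unit disk graphs, saving a factor of $t$ over the running time of [13] costs a factor of $\Theta(t^2)$ in the ratio. On the class of metrics of doubling dimension at most $\rho$, the exponent is $\lfloor\rho\rfloor$. Up to a factor of $\log^{\rho-\lfloor\rho\rfloor}t$, no metric of this class is harder than the grid of dimension $\lfloor\rho\rfloor$.

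We do not know whether this remaining factor is necessary. It arises because both the search for a stable radius and the ruling set use $\Theta(\log t)$ steps. It would also be interesting to have a proof of Lemma 4.3 with explicit constants.
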